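# Parities and Boundaries: A Short Proof of Spiegler's Perfect-DAG Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spiegler (2017) studies a procedure that builds a joint distribution from a sequence of overlapping marginals. His main result is that some sequence of datasets makes the procedure factorize every objective distribution according to a given directed acyclic graph (DAG) if and only if the DAG is perfect. I give a short, self-contained proof of this result and of the two theorems behind it, for discrete variables with at least two values each. Sufficiency follows from an induction on the boundaries of the part of the graph that the data have not yet reached. Necessity follows from one calculation with parity distributions. The proof needs neither the characterization of equivalent DAGs nor any theorem about running-intersection orderings.

## 1 Introduction

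An analyst who merges datasets on different variables has to supply the correlations that none of them records. In Spiegler (2017), she does so one dataset at a time. In each round she imputes missing values from observed conditional distributions, and afterwards she treats the imputed values as data. Spiegler asks when her final belief looks like the result of fitting a causal model, given by a DAG, to the true distribution. He finds that the models that arise in this way are exactly the *perfect* DAGs, in which any two parents of a node are linked.

The statement is elementary, but its proof draws on four substantial inputs. These are a combinatorial lemma of Alon (2016), a theorem on ordering the cliques of a perfect DAG, the characterization of equivalent DAGs due to Frydenberg (1990) and Verma and Pearl (1991), and a characterization of the marginals that a DAG preserves. This paper gives a direct proof that assumes none of them.

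### 1.1 A "Coin Tossing" Example

Let $x_1,x_2,x_3,x_4$ be fair coins. Coins 2 and 3 agree with probability $3/4$, and there is no other dependence. Suppose that the analyst receives datasets covering $\{1,2\}$, $\{3,4\}$ and $\{2,3\}$, in this order. (This is a binary version of the order effect in Spiegler's Example 3.2.)

After two rounds she has met coins 2 and 3 separately, and her imputations have made them independent. The third dataset reveals their correlation, and she averages it with her earlier belief. Her final probability of agreement therefore lies strictly between $1/2$ and $3/4$.

No DAG produces such a number. A DAG that links nodes 2 and 3 yields $3/4$, and any other DAG yields $1/2$. A DAG either keeps an isolated dependence or erases it, whereas the analyst dilutes a dependence that she observes too late. Once the agreement of two coins is replaced by the parity of an arbitrary set of coins, this calculation proves all the negative results.

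### 1.2 Preview of the Argument

For the positive result, I start from the factorized distribution and show that each round of the procedure returns one of its marginals. What has to be checked is that the variables which a dataset shares with its predecessors separate its new variables from the remaining old ones. When the datasets are the maximal cliques of a perfect DAG, ordered so that each overlaps its predecessors as much as possible, this follows from a comparison of cardinalities.

Section 2 defines the model, and Section 3 illustrates the two arguments. Section 4 contains the proofs. The main result is established by the end of Section 4.1, and Section 4.2 goes on to identify all the ordered databases that generate a given DAG. Sections 5 and 6 compare the argument with earlier work. References to Spiegler's numbered statements follow the version dated January 12, 2017.

## 2 Databases and Beliefs

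The model is Spiegler's. Let $N=\{1,\dots,n\}$. Variable $x_i$ takes values in a finite or countable set $X_i$ with at least two elements. (Constant variables must be excluded for the negative results to hold.) Let $X=\prod_i X_i$, and let $p\in\Delta(X)$ be the *objective distribution*. For $S\subseteq N$, write $x_S=(x_i)_{i\in S}$, and write $p^S$ or $p(x_S)$ for the corresponding marginal.

Full support is not assumed. A conditional distribution given a null event may be taken to be any probability distribution, and no result below depends on that choice.

A *database* $\mathcal S$ is a family of non-empty subsets of $N$, called *datasets*, that covers $N$ and in which no member contains another. An *ordered database* $\bar{\mathcal S}=(S_1,\dots,S_m)$ is an enumeration of such a family. Put
$$B_0=\varnothing,\qquad B_k=S_1\cup\dots\cup S_k,\qquad T_k=S_k\cap B_{k-1}.$$

### 2.1 The Procedure

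Fix weights $\alpha=(\alpha^k)$ in $(0,1)$. The procedure starts from $q^1=p^{S_1}$. For $k=2,\dots,m$, it forms
$$
\begin{aligned}
q_1^k(x_{B_k})&=q^{k-1}(x_{B_{k-1}})\,p(x_{S_k-B_{k-1}}\mid x_{T_k}),\\
q_2^k(x_{B_k})&=p(x_{S_k})\,q^{k-1}(x_{B_{k-1}-S_k}\mid x_{T_k}),
\end{aligned}
\tag{1}
$$
and sets $q^k=\alpha^kq_1^k+(1-\alpha^k)q_2^k$. Its output is $f(\bar{\mathcal S},\alpha,p)=q^m$.

### 2.2 Factorization by a DAG

Let $R$ be a DAG on $N$, and let $R(i)$ be the set of parents of $i$. The *factorization* of $p$ according to $R$ is the distribution
$$p_R(x)=\prod_{i\in N}p(x_i\mid x_{R(i)}).\tag{2}$$

Two nodes are *adjacent*, or *neighbors*, if one is a parent of the other. Paths, connected sets and components refer to adjacency and ignore directions. A *clique* is a set of pairwise adjacent nodes, possibly empty. The *boundary* $\partial C$ of a set $C$ consists of the nodes outside $C$ that have a neighbor in $C$.

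Whenever a DAG is given, I fix an order of $N$ in which parents precede their children. The *last* node of a set is taken in this order. Its neighbors within that set are all among its parents.

## 3 Examples

*Example 3.1: Why a large overlap helps*

Let the links be $1\to2$, $1\to3$, $2\to3$, $2\to4$, $3\to4$, $3\to5$ and $4\to5$. Take as datasets the maximal cliques $\{1,2,3\}$, $\{2,3,4\}$ and $\{3,4,5\}$. After $S_1=\{1,2,3\}$, the unreached nodes form the connected set $C=\{4,5\}$, with $\partial C=\{2,3\}$.

If $\{3,4,5\}$ comes next, the overlap is only $\{3\}$. The analyst then imputes $x_4$ without regard to its neighbor $x_2$. But node 4 is adjacent to the whole boundary, so some dataset contains the whole boundary, namely $\{2,3,4\}$. An analyst who maximizes overlap takes that dataset first.

*Example 3.2: Two unlinked causes*

Let $R$ be $1\to3\leftarrow2$. If some dataset contains both 1 and 2, the analyst picks up a bias in the parity of these two coins, whereas $R$ erases it. If no dataset contains both, she cannot see a bias that affects only the parity of all three coins, whereas $R$ retains it. Either way, the database fails to generate $R$.

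## 4 General Analysis

The results involve the following properties of databases and graphs.

**Definition 1** *An ordered database has the **running intersection property (RIP)** if each $T_k$, $k\ge2$, is contained in some $S_j$ with $j<k$. A database has **RIP\*** if some ordering of it has RIP.*

**Definition 2** *An ordered database is **maximally overlapping** if $|T_k|\ge|S_j\cap B_{k-1}|$ whenever $j\ge k$.*

Every database has a maximally overlapping ordering, obtained by choosing the datasets greedily.

**Definition 3** *A DAG $R$ is **perfect** if $R(i)$ is a clique for every $i$.*

*Two facts about perfect DAGs*

Both facts are known, and both can be proved by looking at a last node.

**Lemma 1** *If $R$ is perfect, then $p_R(x_K)=p(x_K)$ for every $p$ and every clique $K$.*

**Proof.** The empty clique is trivial. Otherwise, use induction on the position of the last node $i$ of $K$. In (2), sum out the variables after $i$, starting from the last, and then the earlier variables outside $R(i)$. This gives
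$$p_R(x_{R(i)},x_i)=p_R(x_{R(i)})\,p(x_i\mid x_{R(i)}).$$
The set $R(i)$ is a clique of nodes preceding $i$, so by induction the right-hand side equals $p(x_{R(i)},x_i)$. The claim follows because $K\subseteq R(i)\cup\{i\}$. ■

**Lemma 2** *Let $R$ be perfect, let $C$ be a non-empty connected set, and let $K\subseteq\partial C$ be a clique. Then $K\cup\{v\}$ is a clique for some $v\in C$.*

**Proof.** Use induction on $|C|$, the case $|C|=1$ being immediate. For $|C|>1$, let $w$ be the last node of $C\cup K$. By perfection, its neighbors in $C\cup K$ are pairwise adjacent.

If $w\in K$, these neighbors include all of $K-\{w\}$ and some $v\in C$, and this $v$ is as required.

If $w\in C$, then $C-\{w\}$ is connected, since a path through $w$ can skip it. Moreover, $w$ has a neighbor $w'\in C$, and every node of $K$ adjacent to $w$ is adjacent to $w'$. Hence $K\subseteq\partial(C-\{w\})$, and the inductive hypothesis applies. ■

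*Parity distributions*

Label two values of each variable $-1$ and $+1$. Fix a non-empty set $A\subseteq N$. For $t\in[0,1]$, define a distribution supported on the cube $\{-1,+1\}^N$ by
$$u_t(x)=2^{-n}\bigl(1+t\chi(x)\bigr),\qquad\text{where }\chi(x)=\tfrac12\prod_{i\in A}x_i .$$
Distinct values of $t$ give distinct distributions.

**Lemma 3** *Let $p=u_1$, and take any DAG $R$, ordered database $\bar{\mathcal S}$ and weights $\alpha$.*

*(i) If $A-\{i\}\subseteq R(i)$ for some $i\in A$, then $p_R=u_1$. Otherwise, $p_R=u_0$.*

*(ii) The output is $f(\bar{\mathcal S},\alpha,p)=u_t$ for some $t$. If no dataset contains $A$, then $t=0$. If $S_k$ is the first dataset containing $A$, then $t=1$ when $A\not\subseteq B_{k-1}$, and $0<t<1$ when $A\subseteq B_{k-1}$.*

**Proof.** It suffices to calculate on the cube, because the expressions obtained there have total mass one. Summing $\chi$ over any one variable in $A$ gives zero. Thus $u_t(x_S)$ equals $2^{-|S|}(1+t\chi)$ if $A\subseteq S$, and equals $2^{-|S|}$ otherwise. Dividing, we obtain for $T\subseteq S$
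$$
u_t(x_{S-T}\mid x_T)=2^{-|S-T|}\cdot
\begin{cases}
1+t\chi&\text{if }A\subseteq S\text{ and }A\not\subseteq T,\\
1&\text{otherwise.}
\end{cases}
\tag{3}
$$

(i) By (3), the factor of node $i$ in (2) is $(1+\chi)/2$ if $i\in A$ and $A-\{i\}\subseteq R(i)$. Otherwise it is $1/2$. At most one node is of the first kind, since two such nodes would be parents of each other.

(ii) I claim that $q^k=2^{-|B_k|}(1+t_k\chi)$, where $t_k=0$ as long as no dataset has contained $A$. This holds for $k=1$, with $t_1=1$ if $A\subseteq S_1$ and $t_1=0$ otherwise. Given the claim for $k-1$, the belief $q^{k-1}$ is a marginal of $u_{t_{k-1}}$. Substituting (3) into (1), and omitting the common factor $2^{-|B_k|}$, gives:

| Case | $q_1^k$ | $q_2^k$ | $t_k$ |
|---|---|---|---|
| $A\not\subseteq S_k$ | $1+t_{k-1}\chi$ | $1+t_{k-1}\chi$ | $t_{k-1}$ |
| $A\subseteq S_k$ and $A\not\subseteq B_{k-1}$ | $1+\chi$ | $1+\chi$ | $1$ |
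| $A\subseteq S_k$ and $A\subseteq B_{k-1}$ | $1+t_{k-1}\chi$ | $1+\chi$ | $\alpha^kt_{k-1}+1-\alpha^k$ |

This proves the claim. At the first dataset that contains $A$, the coefficient becomes $1$ if $A\not\subseteq B_{k-1}$, and $1-\alpha^k\in(0,1)$ otherwise. After that, only the first and third cases can occur. Both of them fix $1$ and map $(0,1)$ into itself. ■

### 4.1 The Main Results

**Theorem 1** *Let $R$ be a perfect DAG, and let $\bar{\mathcal S}$ be a maximally overlapping ordering of its maximal cliques. Then $f(\bar{\mathcal S},\alpha,p)=p_R$ for all $\alpha$ and $p$.*

**Proof.** Write $P=p_R$.

*Step 1. For every $k\ge2$, the distribution $P$ satisfies*
$$x_{S_k-B_{k-1}}\ \perp\ x_{B_{k-1}-S_k}\ \mid\ x_{T_k}.\tag{4}$$

I prove this together with the following claim: *every component of $N-B_k$ has a clique as its boundary.* The claim holds for $k=1$, because these boundaries lie in $S_1$.

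Assume the claim for $k-1$. If $S_k\subseteq B_{k-1}$, then the components do not change and (4) is trivial. Otherwise, the non-empty clique $S_k-B_{k-1}$ lies in a single component $C$ of $N-B_{k-1}$, and
$$T_k\subseteq\partial C\subseteq B_{k-1}.$$
By Lemma 2, $\partial C\cup\{v\}$ is a clique for some $v\in C$. This clique lies in some dataset $S_j$, and $j\ge k$ because $v\notin B_{k-1}$. Maximal overlap gives $|T_k|\ge|S_j\cap B_{k-1}|\ge|\partial C|$. Therefore
$$\partial C=T_k.$$

In passing from $N-B_{k-1}$ to $N-B_k$, only the component $C$ changes. It is replaced by the components of $C-S_k$, whose boundaries lie in $\partial C\cup S_k=S_k$. This proves the claim for $k$.

Each factor in (2) depends only on the variables of the clique $R(i)\cup\{i\}$. A clique that meets $C$ lies in $C\cup\partial C=C\cup T_k$. Grouping the factors accordingly, we can write $P(x)=g(x_C,x_{T_k})\,h(x_{N-C})$. Thus $x_C$ and $x_{N-C}$ are independent given $x_{T_k}$, which implies (4).

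*Step 2. For every $k$, $q^k=P^{B_k}$.*

By Lemma 1, $p^{S_k}=P^{S_k}$ for all $k$. This settles $k=1$. If $q^{k-1}=P^{B_{k-1}}$, then both lines of (1) equal
$$P(x_{T_k})\,P(x_{B_{k-1}-S_k}\mid x_{T_k})\,P(x_{S_k-B_{k-1}}\mid x_{T_k}),$$
all three expressions being zero when $P(x_{T_k})=0$. By (4), this is $P(x_{B_k})$. Taking $k=m$ completes the proof. ■

The converse results require only a choice of the set $A$ in Lemma 3.

**Theorem 2** *Let $\bar{\mathcal S}$ be any ordered database.*

*(i) If $\bar{\mathcal S}$ violates RIP, there is a $p$ such that $f(\bar{\mathcal S},\alpha,p)\ne p_R$ for all $\alpha$ and all DAGs $R$.*

*(ii) If $R$ is an imperfect DAG, there is a $p$ such that $f(\bar{\mathcal S},\alpha,p)\neq p_R$ for all $\alpha$.*

**Proof.** (i) Choose $k\ge2$ such that no earlier dataset contains $T_k$, and let $A=T_k$. Then $A$ is non-empty, $S_k$ is the first dataset containing it, and $A\subseteq B_{k-1}$. The output is $u_t$ with $0<t<1$, whereas $p_R$ is $u_0$ or $u_1$.

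(ii) Let $i$ and $j$ be distinct, non-adjacent parents of a node $l$. If some dataset contains $\{i,j\}$, let $A=\{i,j\}$. Then the output is $u_t$ with $t>0$, whereas $p_R=u_0$. If no dataset contains $\{i,j\}$, let $A=\{i,j,l\}$. Then the output is $u_0$, whereas $p_R=u_1$. ■

Theorems 1 and 2(ii) together give Spiegler's main result.

**Corollary 1** *A DAG $R$ is perfect if and only if there are an ordered database $\bar{\mathcal S}$ and weights $\alpha$ such that $f(\bar{\mathcal S},\alpha,p)=p_R$ for every $p$.*

All four statements in Section 4.1 of Spiegler (2017) have now been proved. His Theorem 1 and Corollary 1 are contained in Theorem 1 above. His Theorem 2 follows from Theorem 2(i), since every ordering of a database without RIP\* violates RIP. His Corollary 2 is Theorem 2(ii).

### 4.2 Which Databases Generate a Given DAG?

Spiegler's first theorem starts from a database with RIP\* and considers any perfect DAG whose maximal cliques are the datasets. For completeness, here is the standard construction showing that such a DAG exists.

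**Lemma 4** *If $\bar{\mathcal S}$ has RIP, its datasets are the maximal cliques of a perfect DAG $Q$.*

**Proof.** Order the nodes by the round in which they first appear, breaking ties arbitrarily. For $i\in S_k-B_{k-1}$, let $Q(i)$ consist of the nodes of $S_k$ that precede $i$.

By induction on $k$, each $S_k$ is a clique. Indeed, two nodes of $T_k$ lie together in an earlier dataset by RIP, and in any other pair from $S_k$ the later node is new and has the earlier one as a parent. Hence $Q$ is perfect. A clique with last node $i$ lies in $Q(i)\cup\{i\}$, and therefore in a dataset. Since no dataset contains another, the datasets are exactly the maximal cliques. ■

Spiegler notes that an ordering with RIP yields a DAG representation even when it is not maximally overlapping. The arguments above recover this observation as part of an exact characterization.

**Theorem 3** *Fix $\bar{\mathcal S}$, $\alpha$ and a DAG $R$. Then $f(\bar{\mathcal S},\alpha,p)=p_R$ for every $p$ if and only if $R$ is perfect, the datasets are its maximal cliques, and $\bar{\mathcal S}$ has RIP.*

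**Proof.** Suppose that the equality holds for every $p$. Theorem 2 gives RIP and perfection. For a perfect DAG, the condition in Lemma 3(i) holds exactly when $A$ is a clique. Comparing with Lemma 3(ii), a non-empty set is a clique if and only if it lies in a dataset. So the datasets are the maximal cliques.

Conversely, suppose that the three conditions hold. Take $Q$ from Lemma 4 and let $P=p_Q$. Each $B_k$ is an initial segment of the node order used there. Hence $P(x_{B_k})$ is $P(x_{B_{k-1}})$ times a function of $x_{S_k}$, which gives (4). Step 2 of the proof of Theorem 1 uses only (4) and Lemma 1, so $f(\bar{\mathcal S},\alpha,p)=p_Q$. Finally, $p_Q=p_R$, because by Theorem 1 both equal the output for any one maximally overlapping ordering of the database. ■

*Comment: Full support and densities.* In Lemma 3, one can replace each $x_i$ in $\chi$ by a $\pm1$-valued function $h_i(x_i)$, and replace the uniform distribution by a product distribution under which every $h_i$ has mean zero. The calculation is unchanged, so the counterexamples can be given full support. With this substitution, the proofs also apply when (1) and (2) are read as densities with respect to a product of $\sigma$-finite measures, provided each $X_i$ splits into two sets of positive measure. Sums then become integrals, and equalities hold almost everywhere.

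## 5 Relation to the Original Proof

The only earlier proof of the full characterization that I know is Spiegler's. It passes from a perfect DAG to RIP\*, and from RIP\* to RIP for the given ordering. It then builds a second DAG round by round, and uses DAG equivalence to identify it with the first. The converse reuses this construction to find an unlinked pair of nodes. The table shows what becomes of each ingredient.

| Ingredient in Spiegler (2017) | In this paper |
|---|---|
| The maximal cliques of a perfect DAG have RIP\* (Remark 2, from Cowell et al. (1999)) | Not needed |
| Under RIP\*, maximal overlap implies RIP (Lemma 1, from Alon (2016)) | Replaced by Lemma 2 and Step 1, which give the required independence directly |
| Characterization of equivalent DAGs, and reorientation to make a clique ancestral (Proposition 1, Remark 1) | Not needed, since the proof of Theorem 1 works with the given DAG throughout |
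| Characterization of undistorted marginals (Proposition 2, Appendix I) | Only cliques of perfect DAGs matter, and Lemma 1 treats them directly |
| Derivation of the negative results from the positive one | Replaced by Lemma 3, which is independent of Theorem 1 |

Three of the imported facts now follow as by-products:

1. By Theorems 1 and 2(i), every maximally overlapping ordering of the maximal cliques of a perfect DAG has RIP. In particular, these cliques have RIP\*.
2. Combining this with Lemma 4 gives Alon's lemma for databases.
3. By Theorem 1, perfect DAGs with the same maximal cliques induce the same factorization of every $p$.

## 6 Related Literature

The model and the characterization are due to Spiegler (2017), and most of Theorem 3 is implicit in his proofs. What this paper contributes is the shorter route to them. Its components have several precedents.

Spiegler's proof of his second theorem tests the procedure on a single correlated pair and obtains a strict mixture. Lemma 3 extends that test to an arbitrary set, using the familiar parity construction of variables that are dependent although every proper subset of them is independent. The extension allows the overlap $T_k$ itself to serve as the test set. For $|A|\ge2$, the zero-one coefficient in Lemma 3(i) is the *characteristic imset* of Hemmecke, Lindner and Studený (2010, Theorem 3.2). Their Theorem 3.7 detects unlinked parents from its values on pairs and triples, as does Theorem 2(ii) here.

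The two lines of (1) are Jiroušek's operators of right and left composition. Step 2 of the proof of Theorem 1 is a form of the argument by which he characterizes sequences on which the two operators agree (Jiroušek (2000, Theorem 2)). Lemma 1 appears in Spiegler (2017) as a consequence of his Proposition 2 and Remark 1. Its economic implications are developed in Spiegler (2020).

A maximally overlapping ordering is a *maximum cardinality search* of a hypergraph, whose connection with running intersections goes back to Tarjan and Yannakakis (1984). Lemma 2 is a classical property of chordal graphs, from the theory of vertex elimination developed by Rose, Tarjan and Lueker (1976), among others. Analyzing a search through the components of the unvisited nodes is an idea found in Shier (1984); see Krowiorz and Scheffler (2026) for a recent use. The invariant in Step 1, that all such components have cliques as boundaries, is the collapsibility condition of Asmussen and Edwards (1983).

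## 7 Conclusion

Both halves of the theorem concern the moment at which a dependence is first observed. When the maximal cliques of a perfect DAG arrive with maximal overlap, each new variable arrives together with all its previously seen neighbors. The two imputations in each round then agree. When RIP fails, some set of variables is observed jointly only after the analyst has imputed its joint distribution. A bias in the parity of that set survives in diluted form, and no DAG can reproduce it.
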